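# How Robust Can a Typical District Election Be? A Tight Bound for Gerrymandering Bribery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey proved that it is NP-complete to decide whether a briber can win a district based election by moving few voters, and took this as evidence that such elections are robust. We determine how robust they can be on typical instances. Suppose that there are $k$ districts of $s$ voters, that each district reports one of a bounded number of results, and that an arbitrary function of the reports decides the election. Fix any ballots. We prove that if an alternative wins under a constant fraction of the balanced partitions, then from 99% of the balanced partitions it can be made the winner by exchanging $O(\sqrt s+\sqrt k)$ voters. This is tight for plurality, and it improves the bound $O(\sqrt{sk})$ given by concentration of measure.

We also study independent random ballots under which the briber's favorite wins with constant probability. If the briber changes ballots and each district has $q$ possible reports, the most robust system costs her $\Theta(\min\{q(\sqrt s+\sqrt k),\sqrt{sk}\})$ changes. For square districts on the planar grid, identically distributed ballots of full support, a fixed generalized scoring rule, and large $k\le s$, she can win with probability 99% in polynomial time by moving $O(\sqrt s)$ voters, keeping all districts connected and of equal size.

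## 1 Introduction

Many elections have two stages. Voters are partitioned into districts, every district announces a result, and these results determine the winner. The outcome therefore depends on the partition. Choosing a partition to favor some alternative is called gerrymandering, and its complexity has been studied extensively [2, 3, 5]. The variant in which districts need not be connected is called reverse gerrymandering [4].

Dey [1] considered a briber who starts from an existing partition and pays for every voter she moves. He called a partition robust if many voters must move before the winner changes. He showed that the briber's problem is NP-complete, with or without connectivity, and concluded that district based elections resist this attack well.

### 1.1 Motivation

Worst case hardness does not tell us how many voters a briber usually needs to move. It also does not tell us whether a better designed system could force her to move more.

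Consider a close plurality election between two alternatives, with $k$ districts of size $s$. The loser typically trails by about $\sqrt k$ districts. A typical district has margin about $\sqrt s$, so the $\sqrt k$ closest districts have margins of about $1+\sqrt{s/k}$. This suggests a total cost of $\sqrt s+\sqrt k$, far below the popular vote margin $\sqrt{sk}$.

This heuristic relies on every feature of plurality. A designer could use other ballots, weight the voters, give each district its own rule, or combine the results in a non-monotone way. We show that, as long as each district has a bounded number of possible results, none of these choices gains more than a constant factor.

### 1.2 Contribution

Let $n=ks$, and let $q$ be the number of results that a district can report. Throughout, the briber's favorite $c$ wins with probability at least $p$ without her help, she may fail with probability $\varepsilon$, and
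$$L=\ln\frac{2}{p\varepsilon}.$$

Our main result holds for **every profile of ballots and every district system** [Theorem 4]. If $c$ wins under a $p$ fraction of the balanced partitions, then from all but an $\varepsilon$ fraction of them the briber can make $c$ win by moving
$$O\!\left(\frac{q^2L}{p\varepsilon}\,\big(\sqrt s+\sqrt k\big)\right)$$
voters, without changing any district's size. For $k=s$ and constant $q,p,\varepsilon$, this is $O(n^{1/4})$. The dependence on $s$ and $k$ is optimal [Theorem 1]. Thus, for bounded $q$, either one outcome occurs under almost all balanced partitions, or almost none of them withstands $O(\sqrt s+\sqrt k)$ moves [Corollary 2].

On the way we treat a briber who changes independent random ballots, and we find the optimal dependence on $q$ in that model [Theorems 2 and 3]. Matching the robustness of the popular vote requires $q=\Omega(\min\{\sqrt s,\sqrt k\})$ [Corollary 1].

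Finally, we require districts to stay connected [Theorem 5]. We assume independent ballots of full support, a generalized scoring rule inside districts, and large $k\le s$. The map must have sufficiently wide borders or, for identically distributed ballots, be a planar grid cut into squares. A polynomial time briber then needs only $O(\sqrt s)$ moves.

| Briber's action | Source of randomness | Upper bound | Lower bound for some system |
|---|---|---|---|
| Moves voters | Partition | $O(q^2(\sqrt s+\sqrt k))$ | $\Omega(\sqrt s+\sqrt k)$ |
| Changes ballots, $q\le\min\{\sqrt s,\sqrt k\}$ | Ballots | $O(q(\sqrt s+\sqrt k))$ | $\Omega(q(\sqrt s+\sqrt k))$ |
| Moves voters and keeps districts connected, as in Theorem 5 | Ballots | $O(\sqrt s)$ | $\Omega(\sqrt s)$ |

*Table 1: Summary of results for small constants $p$ and $\varepsilon$.*

These are absolute bounds on the briber's cost. Our algorithms do not compute her optimum, so they are consistent with Dey's hardness results.

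### 1.3 Related Work

Average case objections to hardness as a defense go back at least to the quantitative Gibbard–Satterthwaite theorem [6]. For standard single stage rules, the critical coalition size in close random elections is $\Theta(\sqrt n)$ [7, 8, 9].

For arbitrary rules, concentration of measure gives an $O(\sqrt n)$ bound, both for changing independent ballots [10, 12] and for permuting voters [11]. Etesami, Mahloujifar and Mahmoody [13] made the first of these bounds algorithmic. To our knowledge, $O(\sqrt n)$ was also the best bound known for general district systems.

Heilman [14] surveys the optimality of majority against adversarial corruption, and the greater sensitivity of the electoral college to random noise. Geruso and Spears [15] give empirical evidence that the electoral college produces narrow results more often than a popular vote. Egorov and Sonin [16] argue that it can nevertheless deter fraud when the cost of fraud varies between states. Our costs are uniform.

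Several of our tools are borrowed. Lemma 1 is an isoperimetric inequality of a known type [10, 19], which we prove for completeness. Lemma 4 combines the online multiplicative steering of [13] with Maurey's infimum convolution method [17]. Lemma 3 passes from a variance bound to an exponential one, in the spirit of Bobkov and Ledoux [18]. Lemma 5 uses the spectrum of random transpositions [20]. The main new steps are a variance bound for functions close to few values (Lemma 2), and a random grouping of districts that restores independence when voters are moved (Lemmas 5 and 6).

## 2 Preliminaries and Problem Definitions

### 2.1 Voting Setting

We write $[k]=\{1,\dots,k\}$. There are $n=ks$ voters, where $k\ge2$, and each casts a ballot from a finite set $\mathcal B$ with $|\mathcal B|\ge2$. A partition $P=(P_i)_{i\in[k]}$ of the voters is *balanced* if every district $P_i$ has $s$ voters. The *tally* of a district counts its ballots of each kind.

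A *district system with $q$ reports* consists of functions $f_1,\dots,f_k$ and $F$. The function $f_i$ maps the voters of district $i$, together with their ballots, to a report in $[q]$. The function $F$ maps the $k$ reports to the outcome. We make no further assumption on these functions unless we say so.

The system is *anonymous* if each $f_i$ depends only on the tally. A *generalized scoring rule* is a rule whose report is determined by the signs of a fixed finite list of linear forms in the tally. For a fixed number of alternatives, examples include plurality, Borda, Copeland and STV [7, 9].

In the *plurality system* of [1], each district reports its set of plurality winners. The alternative $c$ wins if it belongs to more of these sets than any other alternative.

### 2.2 Problem Definition

In each problem we are given a district system, the ballots, a balanced partition $P$, and an alternative $c$.

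**Problem Definition 1 (Balanced Reverse Gerrymandering).** Find a balanced partition under which $c$ wins. The cost is the number of voters whose district changes.

**Problem Definition 2 (Balanced Gerrymandering).** We are also given a graph on the voters in which every $P_i$ is connected. The task is as above, but the new districts must be connected too.

**Problem Definition 3 (Ballot Bribery).** Keep $P$ and change ballots so that $c$ wins. The cost is the number of changed ballots.

The first two problems add a balance requirement to Dey's unit cost problems. This only restricts the briber, so our upper bounds also apply to his problems when the initial partition is balanced.

An algorithm is *efficient* if it is randomized and runs in time polynomial in $n$ for fixed $|\mathcal B|$, $p$ and $\varepsilon$. It has oracle access to the $f_i$ and to $F$. When ballots are random, it can sample from each voter's distribution. Implied constants are absolute, except in Theorem 5.

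## 3 Results: Lower Bounds

We begin with the costs that a district system can force on the briber.

**Theorem 1.** *Consider the plurality system with two alternatives, where $s$ is odd, $k$ is even, and both are sufficiently large. Suppose that either*

*(a) exactly half of the voters vote for $c$ and the balanced partition is uniformly random, or*

*(b) the partition is fixed and the ballots are independent fair coins.*

*Then $c$ wins with probability at least $1/3$. With probability at least $1/3$, the briber must move $\Omega(\sqrt s+\sqrt k)$ voters, even if she may ignore balance and connectivity.*

*Proof.* Let $M_i$ be the lead of $c$ in district $i$, and let $S=\sum_i\operatorname{sign}M_i$. Then $c$ wins exactly when $S>0$. We first show that $\Pr[|S|\le a\sqrt k]\le0.1$ for some constant $a>0$. In case (b) this is the central limit theorem.

In case (a), pair up the districts, and call a pair good if its total lead lies in $[\sqrt s,2\sqrt s]$. As $s,k\to\infty$, the total leads of two different pairs, divided by $\sqrt{2s}$, converge to independent standard normal variables. By Chebyshev's inequality, $\Omega(k)$ pairs are good with probability $1-o(1)$.

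Condition on the set of voters in each pair. The contributions of the pairs to $S$ become independent. By the normal approximation to the hypergeometric distribution, a good pair contributes each of $0$ and $2$ with probability $\Omega(1)$. The Berry–Esseen theorem gives $\Pr[|S|\le a\sqrt k]\le O(a)+o(1)$, as required.

By symmetry, each of the events $S>a\sqrt k$ and $S<-a\sqrt k$ has probability at least $0.45$. In the second event, the briber must raise at least $a\sqrt k/2$ negative leads to zero or more. A move changes two leads by one each, so her cost is at least half the sum of $|M_i|$ over these districts. In particular it is at least $a\sqrt k/4$.

Each $M_i$ is odd and has point probabilities $O(1/\sqrt s)$. Hence the expected number of districts with $|M_i|\le b\sqrt{s/k}$ is $O(b\sqrt k)$. For a small constant $b$, there are at most $a\sqrt k/4$ such districts with probability at least $0.9$. The cost is then also at least $ab\sqrt s/8$. ∎

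More reports allow a proportionally larger cost for Ballot Bribery.

**Theorem 2.** *Let $s$ and $k$ be sufficiently large, let $2\le q\le\min\{\sqrt s,\sqrt k\}$, and let the ballots be independent fair coins. There is a system with $q$ reports in which $c$ wins with probability at least $1/3$, and in which Ballot Bribery costs $\Omega(q(\sqrt s+\sqrt k))$ with probability at least $1/3$.*

*Proof.* Let $X_i$ count the votes for $c$ in district $i$. Put $w=\lfloor\sqrt s/q\rfloor$ and $\tau_j=\lceil s/2\rceil+jw$ for $j\in[q-1]$. District $i$ reports the number $y_i$ of thresholds $\tau_j\le X_i$, and $c$ wins if $S=\sum_i(y_i-\mathbb Ey_i)>0$.

Each of the values $0$ and $q-1$ of $y_i$ has probability $\Omega(1)$. By the Berry–Esseen theorem, for a small constant $a$, each of the events $S>aq\sqrt k$ and $S<-aq\sqrt k$ has probability at least $0.45$.

In the second event, the briber must raise $X_i$ to $\tau_j$ or more for at least $aq\sqrt k$ pairs $(i,j)$ with $X_i<\tau_j$. Such a pair accounts for $\min\{w,\tau_j-X_i\}\ge1$ changes, and different pairs account for different changes. So the cost is at least $aq\sqrt k$.

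Let $t=b\sqrt{s/k}$ with $b\le1/2$, so that $t\le w$. The expected number of pairs with $0<\tau_j-X_i\le t$ is $O(bq\sqrt k)$. For small $b$, there are at most $aq\sqrt k/2$ of them with probability at least $0.9$. The cost is then also at least $abq\sqrt s/2$. ∎

## 4 Results: Upper Bounds and Algorithms

### 4.1 Changing Ballots

A *block* is a finite connected graph with its distance $d$, a probability measure $\mu$, and a label on every point. A function on a block is *labelled* if it depends only on the label. It is *Lipschitz* if it changes by at most $1$ along each edge.

Let $S^+$ denote a set $S$ together with its neighbors. A block *expands at scale $\sigma$* if $\mu(S^+)\ge(1+1/\sigma)\mu(S)$ whenever $\mu(S)\le1/2$.

**Lemma 1.** *Consider either a product of $N$ finite probability spaces, where neighbors differ in one coordinate, or the uniform measure on balanced partitions of $N$ voters, where neighbors differ by exchanging two voters. If $\mu(S)=a$, then*
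$$\mu(S^+)\ge a+\frac{a(1-a)}{\sqrt{N+1}}.$$
*In particular, these spaces expand at scale $2\sqrt{N+1}$.*

*Proof.* For partitions, it suffices to prove the claim for bijections from $N$ seats to $N$ voters, with transpositions as edges, and then to take preimages. We use induction on $N$, the case $N=0$ being trivial. Put $\kappa=1/\sqrt N$ and $\phi(x)=x+\kappa x(1-x)$. This function is increasing and concave on $[0,1]$.

Split the space into fibers according to the first coordinate. Let $X$ be the measure of $S$ inside a random fiber, so that $\mathbb EX=a$, and let $b$ be its largest value. Inside each fiber, $S^+$ has measure at least $\phi(X)$ by induction. It also has measure at least $b$, because one change or one transposition maps any fiber to the best fiber in a measure preserving way. Hence
$$\mu(S^+)\ge\mathbb E\max\{b,\phi(X)\}.$$

Let $x_0\le b$ satisfy $\phi(x_0)=b$. If $a\le x_0$, then $\mu(S^+)\ge b\ge\phi(a)$ and we are done. Otherwise $x_0<a\le b$. The line through $(x_0,\phi(x_0))$ and $(b,\phi(b))$ lies below $\max\{b,\phi\}$ on $[0,b]$. Evaluating it at $a$ gives
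$$\mu(S^+)\ge\phi(a)-\kappa(a-x_0)(b-a)\ge\phi(a)-\tfrac14\kappa^3x_0^2(1-x_0)^2.$$
Now $x_0^2\le a$ and $(1-x_0)^2\le(1-x_0)(1-\kappa x_0)=1-b\le1-a$. The claim follows since $\kappa-\kappa^3/4\ge1/\sqrt{N+1}$. ∎

Each application of Lemma 1 multiplies the odds $a/(1-a)$ by at least $1+1/\sqrt{N+1}$. This recovers a form of the classical bound:
$$\mu(S)\ge p\quad\Longrightarrow\quad \Pr\big[d(x,S)\le O(\sqrt N\,L)\big]\ge1-\varepsilon. \tag{1}$$

The next lemma is where the number of reports enters. A Lipschitz function with large variance must often lie between the values of any function that has few values.

**Lemma 2.** *Suppose a block expands at scale $\sigma$, the function $u$ is Lipschitz, and $h$ takes at most $q$ values. Then*
$$\operatorname{Var}u\le16q\sigma\,\mathbb E|u-h|+32q^2.$$

*Proof.* Shift both functions so that $0$ is a median of $u$. Write $u_+=\max\{u,0\}$ and $T(t)=\mu(u>t)$. For $t\ge0$, expansion gives $\mu(t-1<u\le t)\ge T(t)/\sigma$. Let $\delta(t)$ be the distance from $t$ to the range of $h$. Then
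$$
\begin{aligned}
\mathbb E|u-h|&\ge\int_0^\infty\mathbb E\big[\delta(u)\,\mathbf 1\{t-1<u\le t\}\big]\,dt\\
&\ge\frac1\sigma\int_0^\infty(\delta(t)-1)\,T(t)\,dt
=\frac1\sigma\,\mathbb E\int_0^{u_+}(\delta(t)-1)\,dt.
\end{aligned}
$$
The set $\{t:\delta(t)\le y\}$ has length at most $2qy$. Therefore $\int_0^z\delta(t)\,dt\ge z^2/(4q)$ for every $z\ge0$. Since $z\le z^2/(8q)+2q$, we obtain
$$\mathbb Eu_+^2\le8q\sigma\,\mathbb E|u-h|+16q^2.$$
Add the same inequality for $-u$ and $-h$. ∎

For $\alpha\ge1$, call a block *$(\alpha,\beta)$-coarse* if it expands at scale $\alpha$ and
$$\operatorname{Var}u\le\alpha\,\mathbb E|u-h|+\beta$$
for all Lipschitz $u$ and all labelled $h$. We need an exponential form of this inequality.

**Lemma 3.** *Suppose a block is $(\alpha,\beta)$-coarse, $R\ge70\alpha$ is an integer, $u$ is Lipschitz, and $h\le u$ is labelled. Then*
$$\mathbb Ee^{h/R}\cdot\mathbb Ee^{-u/R}\le e^{20\beta/R^2}.$$

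*Proof.* Again shift both functions so that $0$ is a median of $u$, and put $T(t)=\mu(u>t)$. Let $\bar u$ and $\bar h$ be the truncations of $u$ and $h$ to $[-R,R]$, and let $\Gamma=\mathbb E(\bar u-\bar h)=\mathbb E|\bar u-\bar h|$.

For $t\ge0$, expansion gives $T(t)\ge(1+1/\alpha)T(t+1)$, and so $T(t+R)\le2^{-70}T(t)$. Using $\sinh z\le2z$ on $[0,1]$ and $T(R)\le\mathbb E\bar u_+^2/R^2$, we get
$$
\begin{aligned}
\mathbb E\cosh\frac{u_+}R-1&=\frac1R\int_0^\infty\sinh\Big(\frac tR\Big)T(t)\,dt\\
&\le\frac{\mathbb E\bar u_+^2}{R^2}+T(R)\sum_{j\ge1}2^{-70(j-1)}\cosh(j+1)
\le\frac{5\,\mathbb E\bar u_+^2}{R^2}.
\end{aligned}
$$
The same holds for $-u$. Since $0$ is a median of $\bar u$, we have $\mathbb E\bar u^2\le2\operatorname{Var}\bar u\le2(\alpha\Gamma+\beta)$. Also $e^{u/R}-e^{h/R}\ge(\bar u-\bar h)/(eR)$ at every point. Hence
$$\mathbb Ee^{h/R}+\mathbb Ee^{-u/R}-2\le\frac{20(\alpha\Gamma+\beta)}{R^2}-\frac{\Gamma}{eR}\le\frac{20\beta}{R^2}.$$
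To finish, use $xy\le e^{x+y-2}$ for $x,y>0$. ∎

We now describe the briber's strategy. Its key feature is that the number of blocks multiplies $\beta$ but not $\alpha$.

**Lemma 4.** *Let $x_1,\dots,x_g$ be independent samples from $(\alpha,\beta)$-coarse blocks. Let $A$ be an event of probability at least $p$ that depends only on their labels. There is a procedure that replaces each $x_i$ by a point $x_i'$ before seeing $x_{i+1}$ such that, with probability at least $1-\varepsilon$,*
$$x'\in A\qquad\text{and}\qquad\sum_id(x_i,x_i')=O\big(\alpha L+\sqrt{\beta gL}\big).$$
*For fixed $p$ and $\varepsilon$ it runs in polynomial time, provided that in polynomial time one can sample the blocks, test $A$, and list a nearest point of every label.*

*Proof.* Put $R=\lceil70\alpha+\sqrt{20\beta g/L}\rceil$ and $\eta=e^{-2-2L}$. Having chosen $x'_1,\dots,x'_{i-1}$, define
$$v_i(z)=\eta+\Pr\big[(x_1',\dots,x_{i-1}',z,x_{i+1},\dots,x_g)\in A\big],$$
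where the probability is over the later blocks. Choose $x'_i=z$ so that $v_i(z)e^{-d(x_i,z)/R}$ is within a factor $e^{1/g}$ of its maximum.

Let $W_0=1/(\eta+\Pr[A])$ and
$$W_i=\frac{\exp\big(\sum_{j\le i}d(x_j,x_j')/R\big)}{v_i(x'_i)}.$$
Condition on the first $i-1$ steps. The function $h=R\ln v_i$ is labelled. The function $u(x)=\max_z\big(h(z)-d(x,z)\big)$ is Lipschitz, and $u\ge h$. The denominator of $W_{i-1}$ equals $\mathbb Ee^{h/R}$. Therefore
$$W_i\le W_{i-1}\,e^{1/g}\,e^{-u(x_i)/R}\,\mathbb Ee^{h/R}.$$
By Lemma 3, each step increases the expectation of $W_i$ by a factor of at most $e^{1/g+20\beta/R^2}$. So $\mathbb EW_g\le e^{1+L}/p$.

By Markov's inequality, $W_g\le e^{1+2L}$ with probability at least $1-\varepsilon/2$. In that case $x'\in A$, since otherwise $W_g\ge1/\eta>e^{1+2L}$. The total distance is then at most $R(2+2L)$, which is the claimed bound.

For the running time, note that $v_i\ge\eta$. Polynomially many samples therefore estimate $v_i$ within a factor $e^{1/(2g)}$, for all labels and all steps, except with probability $\varepsilon/2$. The analysis above applies to the ideal procedure that uses exact values whenever an estimate is inaccurate. The two procedures differ with probability at most $\varepsilon/2$. ∎

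**Theorem 3.** *Fix a balanced partition and any district system with $q$ reports. Let the ballots be independent, with arbitrary distributions, and suppose that $c$ wins with probability at least $p$. With probability at least $1-\varepsilon$, the briber can make $c$ win by changing*
$$O\big(q\sqrt s\,L+q\sqrt{kL}\big)$$
*ballots. For anonymous systems she can do so efficiently.*

*Proof.* Each district is a block $\mathcal B^s$, labelled by its report. By Lemmas 1 and 2, it is $(32q\sqrt{s+1},\,32q^2)$-coarse. Apply Lemma 4 with $g=k$. For an anonymous system, nearest points are found by enumerating the at most $(s+1)^{|\mathcal B|}$ tallies. ∎

Theorems 2 and 3 and the bound (1) give the following tradeoff. For $q>\min\{\sqrt s,\sqrt k\}$, apply Theorem 2 with $\lfloor\min\{\sqrt s,\sqrt k\}\rfloor$ reports.

**Corollary 1.** *Let the ballots be independent fair coins, let $q\ge2$, and let $s,k$ be sufficiently large. Consider all systems with $q$ reports in which $c$ wins with probability at least $1/3$. The least budget with which Ballot Bribery succeeds with probability at least $3/4$ in each of them is $\Theta(\min\{q(\sqrt s+\sqrt k),\sqrt{sk}\})$.*

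### 4.2 Moving Voters

We now fix the ballots and take a uniformly random balanced partition. The districts are no longer independent, and every exchange affects two of them.

We handle both difficulties by collecting the districts into groups. For a partition $\Pi$ of $[k]$ into groups, let $U_\Pi$ record the set of voters in each group. Given $U_\Pi$, the groups are split into districts independently. The danger is that $U_\Pi$ might already decide the election. The next lemma rules this out for a random grouping with large groups.

**Lemma 5.** *Let $\Pi$ be obtained from a fixed partition of $[k]$ into $g$ groups by a uniformly random permutation of $[k]$. Every real function $f$ on balanced partitions satisfies*
$$\mathbb E_\Pi\,\mathbb E\operatorname{Var}(f\mid U_\Pi)\ge\frac{s}{s+2}\cdot\frac{k-g}{k-1}\cdot\operatorname{Var}f.$$

*Proof.* Give each district $s$ seats. The group $\mathfrak S_n$ of seat permutations acts orthogonally on functions of the bijection from seats to voters. The functions of the partition form the subspace $W$ fixed by the subgroup $Y$ that permutes seats within districts. Let $\mathfrak S_\Pi\supseteq Y$ be the subgroup that permutes seats within groups, and let $M_\Pi$ be the average over $\mathfrak S_\Pi$. On $W$, the orthogonal projection $M_\Pi$ is conditional expectation given $U_\Pi$.

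For $I\subseteq[k]$, put $n_I=|I|s$ and
$$\Delta_I=\frac1{n_I}\sum_\tau(1-\tau),$$
where $\tau$ ranges over the transpositions of the $n_I$ seats belonging to $I$. Let $\Delta=\Delta_{[k]}$ and $\Delta_\Pi=\sum_{I\in\Pi}\Delta_I$. These operators are positive semidefinite. They commute with $Y$, so they preserve $W$. Also $\Delta_\Pi M_\Pi=0$.

Transpositions inside a district act trivially on $W$. Two given districts both fall into a given group of size $t$ with probability $t(t-1)/(k(k-1))$. Hence, on $W$,
$$\mathbb E_\Pi\,\Delta_\Pi=\frac{k-g}{k-1}\,\Delta. \tag{2}$$

We use three standard facts about the irreducible representation $V_\nu$ of shape $\nu=(\nu_1\ge\nu_2\ge\cdots)$ and size $N$ [20, 21]. Put $a(\nu)=N-\sum_j\nu_j^2/N$.

1. By Frobenius' formula, $\frac1N\sum_\tau(1-\tau)$ acts on $V_\nu$ as the scalar
$$\theta(\nu)=\frac{a(\nu)}2+\frac1N\sum_j(j-1)\nu_j.$$
2. By the Littlewood–Richardson rule, if $\bigotimes_{I\in\Pi}V_{\nu^I}$ occurs in the restriction of $V_\nu$ to $\mathfrak S_\Pi$, then $\nu$ is majorized by the rowwise sum $\sum_I\nu^I$.
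3. By Young's rule, if $N=ts$ and $V_\nu$ has a nonzero vector fixed by $\mathfrak S_s^{\,t}$, then $\nu$ has at most $t$ rows.

Let $W_\nu$ be the intersection of $W$ with the isotypic component of shape $\nu$. The space $W$ is the orthogonal sum of these subspaces, and all our operators preserve them. The shape $(n)$ gives the constant functions. Fix any other shape $\nu$, so that $\theta(\nu)>0$.

The isotypic projections of $\mathfrak S_\Pi$ commute with $Y$. They split $W_\nu$ into pieces indexed by tuples $(\nu^I)_{I\in\Pi}$. On a nonzero piece, $\Delta_\Pi$ is the scalar $\sum_I\theta(\nu^I)$, and we now bound this scalar.

By fact 3, $\nu^I$ has at most $|I|$ rows. Also $a(\nu^I)\ge n_I-\nu^I_1$. Hence
$$\theta(\nu^I)\le\frac{a(\nu^I)}2+\frac{n_I-\nu_1^I}{s}\le\frac{s+2}{s}\cdot\frac{a(\nu^I)}2.$$
By fact 2, convexity, and the Cauchy–Schwarz inequality,
$$\frac1n\sum_j\nu_j^2\le\frac1n\sum_j\Big(\sum_I\nu_j^I\Big)^2\le\sum_I\frac1{n_I}\sum_j(\nu_j^I)^2.$$
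This says that $\sum_Ia(\nu^I)\le a(\nu)$. Since $a(\nu)\le2\theta(\nu)$, every eigenvalue of $\Delta_\Pi$ on $W_\nu$ is at most $\frac{s+2}s\theta(\nu)$.

As $\Delta_\Pi$ vanishes on the range of $M_\Pi$, it follows that
$$\Delta_\Pi\preceq\frac{s+2}{s}\,\theta(\nu)\,(1-M_\Pi)\qquad\text{on }W_\nu.$$
Average over $\Pi$, use (2), and cancel $\theta(\nu)$. This gives $\mathbb E_\Pi(1-M_\Pi)\succeq\frac s{s+2}\cdot\frac{k-g}{k-1}$ on the functions in $W$ of mean zero. Finally, $\langle f,(1-M_\Pi)f\rangle=\mathbb E\operatorname{Var}(f\mid U_\Pi)$. ∎

A group of $t$ districts has up to $q^t$ labels, so applying Lemma 2 to it directly would lose an exponential factor. Lemma 5 lets us work with pairs instead.

**Lemma 6.** *Let $t\ge2$. The balanced partitions of $ts$ voters into $t$ districts, labelled by the $t$ reports, form a $(96tq^2\sqrt{2s+1},\;96tq^4)$-coarse block.*

*Proof.* The required expansion follows from Lemma 1. Let $u$ be Lipschitz and $h$ be labelled. Apply Lemma 5 to these $t$ districts, grouped into $\lfloor t/2\rfloor$ pairs and at most one singleton. We get
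$$\operatorname{Var}u\le6\,\mathbb E_\Pi\,\mathbb E\operatorname{Var}(u\mid U_\Pi).$$
Given $U_\Pi$, the pairs are split independently. By the Efron–Stein inequality, $\mathbb E\operatorname{Var}(u\mid U_\Pi)$ is at most the sum, over the pairs, of the expected variance of $u$ when only that pair is split again.

When only one pair varies, $h$ takes at most $q^2$ values. By Lemmas 1 and 2, each of the at most $t/2$ terms is at most $32q^2\sqrt{2s+1}\,\mathbb E|u-h|+32q^4$. ∎

We can now prove the main theorem.

**Theorem 4.** *Fix any ballots and any district system with $q$ reports. Suppose that $c$ wins under at least a $p$ fraction of the balanced partitions. Then, for at least a $1-\varepsilon$ fraction of the balanced partitions, Balanced Reverse Gerrymandering has a solution of cost*
$$O\!\left(\frac{q^2L}{p\varepsilon}\,\big(\sqrt s+\sqrt k\big)\right).$$
*If the system is anonymous and $s\ge34/(p\varepsilon)$, an efficient algorithm finds such a solution with probability at least $1-\varepsilon$ over the partition and its own coins.*

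*Proof.* Let $A$ be the set of balanced partitions under which $c$ wins, and let $p_0\ge p$ be its measure. Put $r=\lceil16/(p\varepsilon)\rceil$. If $s<2r$, then (1) gives a solution of cost $O(\sqrt{rk}\,L)$, which is small enough. So assume $s\ge2r$, which holds in particular when $s\ge34/(p\varepsilon)$.

The briber divides the districts at random into $g=\max\{1,\lfloor k/r\rfloor\}$ groups, of sizes as equal as possible. Every group has at least two districts. The largest group size $t$ satisfies $t\le2r$ and $tg\le2k$. By Lemma 5 and the law of total variance,
$$\mathbb E_\Pi\operatorname{Var}\big(\Pr[A\mid U_\Pi]\big)\le\Big(\frac2s+\frac{g-1}{k-1}\Big)p_0\le\frac{2p_0}r.$$
By Chebyshev's inequality, $\Pr[A\mid U_\Pi]\ge p_0/2$ except with probability at most $8/(rp_0)\le\varepsilon/2$.

Fix $\Pi$ and $U_\Pi$ for which this holds. The groups are now independent blocks, and $A$ depends only on their labels. By Lemma 6, they are $(\alpha,\beta)$-coarse with $\alpha=O(rq^2\sqrt s)$ and $\beta g=O(q^4k)$. Apply Lemma 4 with $p/2$ and $\varepsilon/2$. Except with probability $\varepsilon/2$, the briber reaches $A$ using
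$$O\big(rq^2\sqrt s\,L+q^2\sqrt{kL}\big)$$
exchanges. Each exchange moves two voters and preserves balance.

For an anonymous system, a group has at most $(s+1)^{2r|\mathcal B|}$ tuples of tallies. Breadth first search over these tuples, with exchanges as edges, finds a nearest partition of every label. So the procedure is efficient. ∎

This bounds robustness in Dey's sense.

**Corollary 2.** *Fix $q$, $p$ and $\varepsilon$. Take any ballots and any system with $q$ reports such that no outcome occurs under more than a $1-p$ fraction of the balanced partitions. For at least a $1-\varepsilon$ fraction of these partitions, moving $O_{q,p,\varepsilon}(\sqrt s+\sqrt k)$ voters changes the outcome.*

*Proof.* The outcomes can be split into two classes, each of probability at least $\min\{p,1/3\}$. Since $F$ is arbitrary, Theorem 4 applies with either class as the briber's goal. Apply it to both, with $\varepsilon/2$. ∎

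### 4.3 Keeping Districts Connected

Some assumption on the map is needed, since a path has only one balanced partition into connected districts, up to renaming them.

Call a map *$w$-porous* if there is a tree $H$ on $[k]$, and there are pairwise disjoint sets $B_{ij}\subseteq P_i$ of size at least $w$, one for each ordered pair adjacent in $H$, such that:

- each *core* $K_i=P_i\setminus\bigcup_jB_{ij}$ is connected, and
- every voter in $B_{ij}$ has a neighbor in $K_i$ and a neighbor in $K_j$.

For example, cut a rectangular array of voters into squares of side $\sqrt s>2\rho$, and join voters at $\ell_\infty$-distance at most $2\rho$. The border strips of depth $\rho$, without their corners, show that this map is $\rho(\sqrt s-2\rho)$-porous.

**Theorem 5.** *Fix $\mathcal B$, a generalized scoring rule, and $\gamma,p,\varepsilon>0$. There are constants $C$ and $k_0$ such that the following holds whenever $k_0\le k\le s$. Let every district use this rule, and let $F$ be arbitrary. Suppose that the ballots are independent, that each voter casts each ballot with probability at least $\gamma$, and that $c$ wins with probability at least $p$. Suppose also that either*

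*(a) the map is $C\sqrt s$-porous, or*

*(b) the map is a rectangular planar grid cut into $\sqrt s\times\sqrt s$ squares, and the ballots are identically distributed.*

*Then, with probability at least $1-\varepsilon$, an efficient algorithm solves Balanced Gerrymandering by moving at most $C\sqrt s$ voters.*

*Proof.* Constants in this proof may depend on the fixed parameters. In case (b), let $H$ be a spanning tree of the graph in which squares sharing a side are adjacent. The vertices of any tree can be listed so that consecutive ones are at distance at most three [22]. Number the districts in such an order for $H$.

The briber plans a Ballot Bribery and then reproduces its reports by moving voters. There are four bad events, each of probability at most $\varepsilon/4$.

*Step 1: the plan.* Run the procedure of Theorem 3, in this order, with failure probability $\varepsilon/4$. Since $k\le s$, its budget is an integer $D=\Theta(\sqrt s)$. Stop it if it is about to exceed $D$. Let $t_i$ be the number of changes planned in district $i$. Then $\sum_it_i\le D$, and $t_i$ is independent of the ballots in later districts.

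*Step 2: safe districts.* Call a district *safe* if changing at most $2D$ of its actual ballots cannot change its report. We claim that each district is safe with probability at least a constant $\pi>0$.

Generate each ballot uniformly from $\mathcal B$ with probability $\gamma|\mathcal B|$, and from a suitable residual distribution otherwise. With probability at least $1/2$, the district has $N\ge\gamma s$ uniform ballots. Condition on which ballots these are and on the values of the others. After centering and dividing by $\sqrt N$, the tally is approximately a fixed nondegenerate Gaussian in the space of vectors with sum zero.

On this scale, the unsafe tallies lie in a bounded number of slabs of bounded width. Comparing volumes shows that some unit ball, within bounded distance of the origin, misses all the slabs. The central limit theorem holds uniformly over balls, so this ball has probability $\Omega(1)$. The claim follows.

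*Step 3: routing.* Choose a constant $\ell\le k_0$ with $(1-\pi)^\ell\le\varepsilon/4$. Except with probability $\varepsilon/4$, one of the last $\ell$ districts is safe. Let $g_i$ count the consecutive unsafe districts immediately after $i$. Then there is a safe district $j(i)$ with $|j(i)-i|\le g_i+\ell$.

The variable $g_i$ is independent of $t_i$ and has mean at most $1/\pi$. By Markov's inequality, except with probability $\varepsilon/4$,
$$\sum_it_i(g_i+\ell)\le\frac4\varepsilon\Big(\frac1\pi+\ell\Big)D=O(\sqrt s).$$

For each planned change from ballot $a$ to ballot $b$ in district $i$, route one copy of $a$ from $i$ to $j(i)$ along $H$, and one copy of $b$ back. Let $z_e\in\mathbb Z^{\mathcal B}$ be the net transfer along an oriented edge $e$ of $H$. Its entries sum to zero and have absolute value at most $D$. Moreover
$$\sum_e\|z_e\|_1\le6\sum_it_i(g_i+\ell)=O(\sqrt s).$$

These transfers preserve balance, and they give each unsafe district exactly its planned tally. In a safe district, both the resulting tally and the planned tally are within $2D$ changes of the original one. Thus all reports agree with the plan, and $c$ wins.

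*Step 4: moving the voters.* It remains to realize each $z_e$ with $O(\|z_e\|_1)$ moves while preserving connectivity. We use $O(k)$ events, each failing with probability $e^{-\Omega(\sqrt s)}$ by the Chernoff–Hoeffding bounds. Since $k_0\le k\le s$, their total failure probability is at most $\varepsilon/4$ for large $k_0$.

In case (a), take $C$ with $C\sqrt s\ge2D/\gamma$. We may assume that each $B_{ij}$ contains at least $D$ voters with each ballot. Realize $z_e$ using such voters. Every moved or remaining border voter is adjacent to the core of her district, so all districts stay connected.

In case (b), put $b=\lfloor\sqrt s/30\rfloor$, and choose a constant depth $h$ with $\gamma bh/2\ge2D$. Consider a side shared by squares $i$ and $j$ that are adjacent in $H$. Call the grid lines perpendicular to it columns. In the middle half of the side, reserve four disjoint stretches, each made of $b$ triples of consecutive columns. Each of the two squares owns one *shallow* stretch and one *deep* stretch, and only the owner's voters in a stretch may move. Counting voters from the shared side, we mark them as follows.

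- In each triple of a shallow stretch, the first voter of the middle column is *free*.
- In each triple of a deep stretch, the first $h$ voters of the first column form a *tooth*, and the first $h$ voters of the middle column are *free*.

The unmarked voters of a square form its core. The core is connected, because the marked voters are initial segments of columns, of constant length and away from the corners.

A shallow free voter is adjacent to both cores. A tooth is a path adjacent to both cores. A deep free voter is adjacent to her own core and to a tooth. So shallow free voters may always move, and deep free voters may move once their teeth have moved.

We may assume that every ballot occurs at least $\gamma b/2$ times among the free voters of each shallow stretch, and at least $2D$ times among those of each deep stretch. The two sets of teeth at a side have equal size and identically distributed ballots. So we may also assume that their tallies differ by at most $D$ in each entry.

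If $\|z_e\|_1\le\gamma b/2$, realize $z_e$ with shallow free voters. Otherwise exchange all the teeth, and use deep free voters to correct the net transfer to $z_e$. The correction has entries of absolute value at most $2D$, so this is possible. It moves at most $4bh\le(8h/\gamma)\|z_e\|_1$ voters.

In both cases the total cost is $O(\sqrt s)$, with a constant that does not depend on $C$. Enlarging $C$ completes the proof. ∎

## 5 Conclusion

We have shown that, when districts have boundedly many reports and the briber's favorite wins under a constant fraction of the balanced partitions, a typical partition can be overturned with $O(\sqrt s+\sqrt k)$ moves. This holds for all ballots and all such systems, and plurality already attains this order. For the maps and random electorates of Theorem 5, neither connectivity nor computational hardness raises the order of the cost.

Theorem 4 is tight in $s$ and $k$, but we have not shown it to be tight in its other parameters. We do not know whether $q^2$ can be replaced by $q$, or whether the dependence on $1/(p\varepsilon)$ can be made logarithmic, as in Theorem 3. It is also open whether Theorem 5 extends to all anonymous district rules, and what the right bound is for connected districts when $k>s$.
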